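# INTENTION MODEL: A SHORT PROOF OF THE NO-FREE-LUNCH THEOREM FOR IN-CONTEXT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In-context learning (ICL) lets a large language model (LLM) solve a task from examples placed in its prompt. The intention model describes this ability through a no-free-lunch theorem, which bounds a prediction error and a prediction noise in terms of next-token error, prediction smoothness, and demonstration quality. However, the original proof requires a long likelihood-ratio analysis and two polynomial expansions. This work proves the theorem with *i)* a telescoping inequality for products and *ii)* one expectation. The assumptions are unchanged, and all higher-order remainders disappear. Moreover, counting how often each demonstration occurs recovers the particular decay exponent of the original analysis, uniformly over all intentions.

## 1 INTRODUCTION

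An LLM can often perform a new task after reading a few solved examples, with its parameters held fixed (Brown et al., 2020). A common explanation is that the model infers a latent variable shared by the examples (Xie et al., 2022; Jiang, 2023). The paper *Intention Model: A Novel Explanation for In-context Learning*, cited below as [IM], develops this view for imperfect LLMs and imperfect demonstrations. Its main result is a no-free-lunch theorem [IM, Theorem 1].

The proof in [IM] occupies eighty numbered lines (Eqs. 11–90). It expands two hidden Markov likelihoods, compares empirical log-likelihood ratios with their means, applies a continuity argument on the intention family, and expands products of perturbed probabilities.

Our **main contributions** are twofold.

- We prove the theorem without these steps (Appendix C). *Errors in a product of probabilities add up at worst linearly. The whole noise is at most a sum of two prompt likelihoods, and that sum has exponentially small expectation.*
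- The theorem asks only for a negative exponent $m$, but its original proof proposes a specific one. We obtain that exponent too, together with the likelihood-ratio bound behind it, by a short counting argument (Appendix B).

## 2 PRELIMINARY

**Demonstration structure.** The vocabulary $\mathcal O$ is finite and has at least two tokens. A demonstration is a pair $O_i=(x_i,y_i)\in\mathcal O^{2k}$. With fixed delimiters $o_i^f$, we write $S^n=[O_1,o_1^f,\dots,O_n,o_n^f]$. The test input $x_t$ and each candidate output $y$ have $k_t$ tokens.

**In-context predictor.** An LLM $M$ predicts

$$f_M(S^n,x_t)=\arg\max_y p_M(y|S^n,x_t).\tag{1}$$

**Definition 1 (Emergence of ICL)** *ICL emerges on the prompt $[S^n,x_t]$ if $f_M(S^n,x_t)$ is the ground-truth output $y_t$.*

## 3 SETUP OF INTENTION MODEL

This section restates the setting of [IM].

### 3.1 FORMALIZING ICL WITH INTENTIONS

An intention $\theta\in\Theta$ determines a true text distribution $p(\cdot|\theta)$ and an LLM distribution $p_M(\cdot|\theta)$. The true law of one pair is $q(\cdot|\theta)$. The pairs $O_1,O_2,\dots$ are drawn independently from $q(\cdot|\theta_d)$, where $\theta_d\in\Theta$ is the demonstration intention.

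The ground-truth intention $\theta_g$ defines $y_t=\arg\max_y p(y|x_t,\theta_g)$. For a fixed $\epsilon>0$, its neighborhood is

$$\Theta_\epsilon=\{\theta:\mathrm{KL}(q(\cdot|\theta)\,\|\,q(\cdot|\theta_g))<\epsilon\}.$$

The LLM averages over its prior on intentions:

$$p_M(S^n,x_t,y)=\int_\Theta L_\theta(y)\,p_M(\theta)d\theta,\qquad L_\theta(y)\triangleq p_M(S^n,x_t,y|\theta).\tag{2}$$

### 3.2 REALIZATION BY HIDDEN MARKOV MODELS

Given $\theta$, both distributions come from hidden Markov models on a finite state set $\mathcal H$. At a delimiter, the state moves into a subset $\mathcal H^f$. We keep two conventions of [IM].

- Under $p$, the start state of a pair has the law of the state following any delimiter state. The pairs, including the test pair, are thus independent [IM, Sec. 3.2 and App. C.1].
- Delimiters are supplied by the user and contribute no likelihood factor. The law of the first token of the prompt does not depend on $\theta$ [IM, Sec. 3.2, Eqs. 4 and 84].

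Under $p_M$ the pairs may be dependent. We write $q_M(\cdot|\theta)$ for the LLM's marginal law of a pair that follows a delimiter. Any fixed position will do.

### 3.3 ASSUMPTION

All constants below are positive. Call $\tilde\theta$ *close to* $\theta$ if $\mathrm{KL}(q(\cdot|\tilde\theta)\|q(\cdot|\theta))<\epsilon$.

**Assumption 1 (Token Priors)** *For every $o$ and $\theta$, some state $h$ has $p(o|h,\theta)>\delta_{1,1}$. Also, $p(o^f|h^f)>\delta_{1,2}$.*

**Assumption 2 (Hidden State Priors)** *Every transition has $p(h|\tilde h,\theta)>\delta_{2,1}$, and every delimiter state has $p(h^f)<\delta_{2,2}<1$.*

**Assumption 3 (Intention Priors)** *The prior $p(\theta)$ is positive, and $\theta_g\in\Theta$. If $\tilde\theta$ is close to $\theta$, then $|p(o_i|o_{1:i-1},\theta)-p(o_i|o_{1:i-1},\tilde\theta)|<\delta_3$.*

**Assumption 4 (LLMs Priors)** *The prior $p_M(\theta)$ is positive, and $|p(o_i|o_{1:i-1},\theta)-p_M(o_i|o_{1:i-1},\theta)|<\delta_{4,1}$. Also, $p_M(h^f|h)\in[\delta_{4,2},\delta_{4,3}]$ and $p_M(o|h,\theta)<\delta_{4,4}$.*

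**Assumption 5 (Prediction Smoothness)** *If $\tilde\theta$ is close to $\theta$, the LLM's next-token probabilities immediately after a delimiter differ by less than $\delta_5$ under the two intentions.*

## 4 BOUNDING PREDICTION ERROR AND NOISE

### 4.1 TARGET OVERVIEW

The quantities to be bounded are those of [IM, Eqs. 7, 8 and 88]. The prediction error is

$$\eta_e=|p_M(y|S^n,x_t,\theta_g)-p(y|S^n,x_t,\theta_g)|.\tag{3}$$

The prediction noise is $\eta_n=\eta_{n_1}+\eta_{n_2}$, where

$$\eta_{n_1}=\int_{\Theta\setminus\Theta_\epsilon}L_\theta(y)\,p_M(\theta)d\theta,\qquad \eta_{n_2}=\Big|\int_{\Theta_\epsilon}\big(L_\theta(y)-L_{\theta_g}(y)\big)p_M(\theta)d\theta\Big|.\tag{4}$$

To connect them with emergence, we use the weight and the margin

$$w=p_M(\Theta_\epsilon)\,p_M(S^n,x_t|\theta_g),\qquad \gamma=p(y_t|x_t,\theta_g)-\max_{y\ne y_t}p(y|x_t,\theta_g).$$

Throughout, $N=2k_t-1+2kn-n$, and $\beta>0$ is any constant with $q(O|\theta)>\beta$ for all $O$ and $\theta$. Proposition 2 supplies one.

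### 4.2 NO FREE LUNCH THEOREM FOR ICL

**Intention error.** Put $R=\delta_{4,4}^{2k}$, $\kappa=\delta_{4,3}/\delta_{4,2}$, and $\delta=\mathrm{KL}(q(\cdot|\theta_d)\|q(\cdot|\theta_g))$. Written in terms of $\beta$, the rate function of [IM] is

$$F(\theta)=\log\frac{\kappa R\,\delta_{2,2}}{\beta\,\delta_{2,1}}+\delta-\frac{\beta}{R}\,\mathrm{KL}\big(q_M(\cdot|\theta_d)\,\|\,q_M(\cdot|\theta)\big).\tag{5}$$

Appendix B shows that, almost surely, there is an $n_0$ such that

$$p_M(S^n|\theta)\le e^{nF(\theta)}\,p(S^n|\theta_g)\qquad\text{for all }n\ge n_0\text{ and all }\theta\in\Theta.\tag{6}$$

This is the exponential rate of [IM, Eq. 6], without its estimation error $\Delta(n)$. We use it only to match the original exponent.

**Output error.** Appendix C proves the following for all $n\ge1$, $x_t$ and $y$:

$$\eta_e<k_t\delta_{4,1},\tag{7}$$

$$\eta_{n_1}+\eta_{n_2}<C_0(1-\beta)^{n/2},\qquad \mathbb E\,C_0\le 4/\beta,\tag{8}$$

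$$\eta_{n_2}\le(2N\delta_{4,1}+n\delta_5+N\delta_3)\,p_M(\Theta_\epsilon).\tag{9}$$

These give the three separate estimates [IM, Eqs. 7–9], with no remainders. The coefficient of $\delta_{4,1}$ is $2N$ in [IM, Eq. 9] but $N$ in [IM, Theorem 1]. We prove the theorem with the smaller coefficient, as printed.

**Theorem 1 (No free lunch theorem for ICL)** *Under Assumptions 1–5, there are $m<0$ and an almost surely finite $C$ such that, for all $n\ge1$, $x_t$ and $y$,*

$$\eta_e<k_t\delta_{4,1},\qquad \eta_n<\underbrace{Ce^{nm/2}}_{g_1}+\underbrace{(N\delta_{4,1}+n\delta_5+N\delta_3)\,p_M(\Theta_\epsilon)}_{g_2}.\tag{10}$$

*Moreover:*

*i) One can always take $m=\log(1-\beta)$ and $C=C_0$.*

*ii) One can also take any $m<0$ such that $F\le m/2$ outside $\Theta_\epsilon$, which is the choice made in [IM, App. C.3].*

*iii) ICL emerges whenever $w>0$ and $\eta_e+\eta_n/w<\gamma/2$ for every $y$.*

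The statement in [IM] is Eq. 10 with additional $\mathcal O(1)$ allowances in both bounds. Part iii) makes explicit its conclusion that sufficiently small error and noise give the correct prediction. As in the original proof, $C$ depends on the sampled sequence of demonstrations, but not on $n$.

### 4.3 EXPLAINING THE SIMPLIFICATION

| Goal | Argument in [IM] | Argument here |
|---|---|---|
| Bounds on $\eta_e$ and $\eta_{n_2}$ | Polynomial expansions with remainders | One telescoping sum |
| Exponential decay | Likelihood ratios, two empirical means, continuity of $F$ | One expectation |
| The rate $F$ | Eqs. 19–52 | Each pair occurs at least $\beta n$ times |

The shorter route also avoids three steps that [IM] leaves unjustified. The first is that the higher-order terms are controlled by the linear ones. The second is that $F$ is negative on the boundary of $\Theta$. The third is that $n\Delta(n)\to0$, whereas the law of large numbers gives only $\Delta(n)\to0$.

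## 5 RELATED WORK

The model, the theorem, and the decomposition into error and noise are due to [IM]. We know of no other proof of that theorem. Its likelihood analysis follows Xie et al. (2022), from whom we also borrow the comparison of probabilities across a delimiter. Wies et al. (2023) obtain finite-sample guarantees under KL separation and a lower bound on each task's prior mass. Jiang (2023) and Jiao et al. (2026) obtain exponential bounds under conditions on the ambiguity of the prompt. These guarantees concern normalized predictions and use hypotheses beyond Assumptions 1–5.

Our tools are classical. Proposition 1 is a textbook inequality (Durrett, 2019, Sec. 3.4), and a bound linear in the output length also appears in Jiao et al. (2026, Corollary 11). Controlling an integrated likelihood through its expectation is standard in Bayesian asymptotics (Shalizi, 2009, Sec. 3.2). Appendix B uses the basic idea of the method of types (Cover & Thomas, 2006, Ch. 11). Our contribution is to show that these tools suffice.

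## 6 LIMITATION

**Normalization** is absent from the noise as [IM] defines it, and this is why Eq. 8 needs no separation between intentions. The weight $w$ also decays exponentially. Hence Eq. 10, here as in [IM], does not by itself imply that the predictor becomes correct as $n$ grows. Eq. 6 does give relative decay wherever $F<0$.

**Necessity** is not addressed. Like the original, Theorem 1 consists of upper bounds and a sufficient condition for emergence.

## 7 CONCLUSION

The no-free-lunch theorem for the intention model follows from a telescoping sum and one expectation, without higher-order terms. A count of demonstrations recovers its original decay exponent.

## REFERENCES

[IM] Anonymous. Intention model: A novel explanation for in-context learning. Manuscript.

T. Brown et al. Language models are few-shot learners. *NeurIPS*, 2020.

T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

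R. Durrett. *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.

H. Jiang. A latent space theory for emergent abilities in large language models. arXiv:2304.09960, 2023.

Y. Jiao, Y. Lai, H. Lin, W. Ma, H. Qi, and D. Sun. Beyond the prompt in large language models: Comprehension, in-context learning, and chain-of-thought. arXiv:2603.10000, 2026.

C. R. Shalizi. Dynamics of Bayesian updating with dependent data and misspecified models. arXiv:0901.1342, 2009.

N. Wies, Y. Levine, and A. Shashua. The learnability of in-context learning. arXiv:2303.07895, 2023.

S. M. Xie, A. Raghunathan, P. Liang, and T. Ma. An explanation of in-context learning as implicit Bayesian inference. *ICLR*, 2022.

## A SOME PROPOSITIONS

**Proposition 1.** If $a_i,b_i\in[0,1]$, then $|\prod_i a_i-\prod_i b_i|\le\sum_i|a_i-b_i|$.

Proof: The difference telescopes to $\sum_i(a_i-b_i)\prod_{j<i}a_j\prod_{j>i}b_j$, and each product lies in $[0,1]$. ∎

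**Proposition 2.** Every pair $O$ and intention $\theta$ satisfy $q(O|\theta)>(\delta_{1,1}\delta_{2,1})^{2k}$.

Proof: Fix a token of $O$ and the state that Assumption 1 provides for it. Whatever the previous state, the chain enters this state with probability above $\delta_{2,1}$, and then emits the token with probability above $\delta_{1,1}$. This includes the first token, whose state is distributed as if it followed a delimiter state. Multiply over the $2k$ tokens. ∎

In [IM, Eq. 17], the emission bound is read as applying to the start state itself. Under that reading the first token needs no transition, and the same proof allows $\beta=\delta_{1,1}^{2k}\delta_{2,1}^{2k-1}$. Eq. 5 then has exactly the constants of [IM]. All arguments below hold for every valid $\beta$.

## B INTENTION ERROR OF LLMS

This appendix proves Eq. 6 and is needed only for part ii).

There are finitely many pairs, each sampled with probability above $\beta$. By the strong law of large numbers, almost surely there is an $n_0$ such that, for $n\ge n_0$, **every pair occurs at least $\beta n$ times among $O_2,\dots,O_n$**. This event does not involve $\theta$.

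Now fix any $\theta$. For $i\ge2$, both $p_M(O|S^{i-1},\theta)$ and $q_M(O|\theta)$ are weighted sums of the numbers $p_M(O|h^f,\theta)$ over $h^f\in\mathcal H^f$. Each weight is an average of transition probabilities $p_M(h^f|h)$, so it lies in $[\delta_{4,2},\delta_{4,3}]$. Hence

$$p_M(O|S^{i-1},\theta)\le\kappa\,q_M(O|\theta).$$

Each next-token probability of the LLM is an average of emission probabilities, so it is at most $\delta_{4,4}$. The LLM therefore gives any pair probability at most $R$, and

$$\ell(O)\triangleq\log\frac{R}{q_M(O|\theta)}\in[0,\infty].$$

Since also $q_M(O|\theta_d)\le R$,

$$K\triangleq\mathrm{KL}\big(q_M(\cdot|\theta_d)\|q_M(\cdot|\theta)\big)\le\sum_O q_M(O|\theta_d)\,\ell(O)\le R\sum_O\ell(O).$$

Bound the probability of the first pair by $R\le\kappa R$. For $n\ge n_0$, the chain rule and the count give

$$p_M(S^n|\theta)\le(\kappa R)^n e^{-\sum_{i=2}^n\ell(O_i)}\le(\kappa R)^n e^{-\beta n\sum_O\ell(O)}\le(\kappa R)^n e^{-n\beta K/R}.\tag{11}$$

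We have $\delta\ge0$. We also have $\delta_{2,2}>p(h^f)\ge\delta_{2,1}$, because $p(h^f)$ is an average of transition probabilities. By Eq. 5, the right side of Eq. 11 is thus at most $\beta^ne^{nF(\theta)}$. Finally, $\beta^n\le\prod_iq(O_i|\theta_g)=p(S^n|\theta_g)$, which proves Eq. 6. ∎

## C PROOF OF THEOREM

### C.1 PREDICTION ERROR AND NEARBY INTENTIONS

The two probabilities in Eq. 3 are products of $k_t$ next-token probabilities. Corresponding factors differ by less than $\delta_{4,1}$, so Proposition 1 gives Eq. 7.

For $\theta\in\Theta_\epsilon$, compare the $2kn+2k_t$ factors of $L_\theta(y)$ and $L_{\theta_g}(y)$.

- The first factors agree.
- The $n$ factors that follow a delimiter differ by less than $\delta_5$.
- The remaining $N$ factors differ by less than $\delta_{4,1}+\delta_3+\delta_{4,1}$, by passing through the true next-token probabilities under $\theta$ and $\theta_g$.

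Applying Proposition 1 and integrating over $\Theta_\epsilon$ gives Eq. 9.

### C.2 UPPER BOUND OF THE TOTAL NOISE

Let $W_n=p_M(S^n)+p_M(S^n|\theta_g)$, with $W_0=2$. Since $|L_\theta-L_{\theta_g}|\le L_\theta+L_{\theta_g}$ and $L_\theta(y)\le p_M(S^n|\theta)$, Eq. 4 gives $\eta_n\le W_n$ for all $x_t$ and $y$.

The sum of $W_n$ over all values of $(O_1,\dots,O_n)$ is $2$. Each pair has sampling probability at most $1-\beta$, since some other pair has probability above $\beta$. Thus each value of $(O_1,\dots,O_n)$ has probability at most $(1-\beta)^n$, and $\mathbb E\,W_n\le2(1-\beta)^n$. Consequently,

$$C_0\triangleq\sum_{n\ge0}(1-\beta)^{-n/2}\,W_n\qquad\text{satisfies}\qquad\mathbb E\,C_0\le\frac{2}{1-\sqrt{1-\beta}}\le\frac4\beta.\tag{12}$$

So $C_0$ is almost surely finite, and $W_n<C_0(1-\beta)^{n/2}$ for every $n\ge1$. This proves Eq. 8. As $g_2\ge0$, Eqs. 7 and 8 prove **Eq. 10 and part i)**.

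If $\delta_{4,4}<1$, even the expectation is unnecessary. Every prompt then satisfies $\eta_n\le\sup_\theta L_\theta(y)<\delta_{4,4}^{2kn}$, so $C=1$ and $m=4k\log\delta_{4,4}$ work.

### C.3 THE ORIGINAL EXPONENT

Suppose $F\le m/2<0$ outside $\Theta_\epsilon$. Integrating Eq. 6 gives $\eta_{n_1}\le e^{nm/2}$ for $n\ge n_0$.

If $p_M(\Theta_\epsilon)=0$, then $\eta_{n_2}=0$. Otherwise $g_2\ge\delta_{4,1}p_M(\Theta_\epsilon)>0$, while $\eta_{n_2}\to0$ uniformly in $x_t$ and $y$ by Eq. 8. In both cases there is an $n_*\ge\max(n_0,1)$ such that $\eta_{n_2}\le g_2$ for $n\ge n_*$.

Take $C=e^{-n_*m/2}>1$. For $n\ge n_*$, adding the two bounds gives Eq. 10. For $n<n_*$, Eq. 4 gives $\eta_n\le1<Ce^{nm/2}$. This proves **part ii)**.

### C.4 ACCURATE PREDICTION OF THE OUTPUT

Splitting Eq. 2 at $\Theta_\epsilon$ gives

$$|p_M(S^n,x_t,y)-p_M(\Theta_\epsilon)L_{\theta_g}(y)|\le\eta_n.$$

Here $p_M(\Theta_\epsilon)L_{\theta_g}(y)=w\,p_M(y|S^n,x_t,\theta_g)$. Independence of the pairs gives $p(y|S^n,x_t,\theta_g)=p(y|x_t,\theta_g)$. Therefore

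$$\Big|\frac{p_M(S^n,x_t,y)}{w}-p(y|x_t,\theta_g)\Big|\le\eta_e+\frac{\eta_n}{w}.\tag{13}$$

If the right side is below $\gamma/2$ for every $y$, then $y_t$ uniquely maximizes $p_M(S^n,x_t,y)$, and hence $p_M(y|S^n,x_t)$. This proves **part iii)**. ∎
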